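# When Is Analytic Shrinkage Safe? Sharp Limits for Discriminant Analysis with Arbitrary Covariance Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage estimators are used in Linear Discriminant Analysis (LDA) in the expectation that a better covariance estimate gives a better classifier. We ask whether this can be guaranteed for arbitrary covariance structures. Call a covariance estimator *safe* if its classifier is asymptotically never worse than the one based on the sample covariance. For two Gaussian classes at Mahalanobis distance $\Delta$, with $p/n\to c<1$, we determine the best error rate that a safe estimator can reach at any given covariance matrix. There is a sharp threshold at $\Delta^2=4\sqrt c$. Below it, every safe estimator is asymptotically a multiple of the sample covariance, whether it is built from linear shrinkage, nonlinear shrinkage, factor models or sparsity. Above it, a part of the cost of estimating the covariance can be recovered safely, but never all of it. Finally, we construct a tuning-free estimator which is safe for all covariance structures and comes with a computable lower bound on its gain.

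## 1 Introduction

LDA requires an estimate of a covariance matrix. When the dimensionality $p$ is comparable to the number of observations $n$, the sample covariance costs a substantial part of the attainable accuracy. Analytic shrinkage [1] regularizes it without cross-validation. Bartz and Müller [2] studied this method for arbitrary covariance structures. In their EEG experiment, one noisy electrode lowered the accuracy of shrinkage LDA to 74%, while plain LDA stayed at 92%. They removed the failure by exempting strong eigendirections from shrinkage. This leaves a basic question open: can *any* covariance estimator improve LDA without failing on some other covariance structure?

Later work optimizes other criteria. Nonlinear shrinkage is optimal for losses that average over directions [3, 4, 5], and the error of ridge-regularized LDA is known for random signals [6]. Worst-case analyses restrict the covariance to bounded condition numbers [7] or to the spiked model [8]. Classical dominance results concern the quadratic error of the discriminant coefficients [9]. Fisher's rule is known to be admissible [10, 11], but admissibility does not say whether a fixed gain can be bought with a loss that vanishes as $p$ grows.

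We answer the question in three steps. First, we show that every covariance matrix has a rank-one perturbation on which any departure from Fisher's rule is pure noise. Second, we determine the exact trade-off, over all covariance estimators, between the gain at a given covariance and the worst-case loss elsewhere. This is a restricted minimax problem in the sense of Hodges and Lehmann [12], and its solution yields the threshold $4\sqrt c$. Third, we give an explicit safe estimator. All proofs are in the supplemental material.

## 2 Overview of shrinkage in discriminant analysis

We observe $N/2$ points from each of two equally likely Gaussian classes with mean difference $\mu$ and common covariance $\Sigma\succ0$. The pooled sample covariance $S$ has $n=N-2$ degrees of freedom. It is independent of the sample mean difference $\hat\mu\sim\mathcal N(\mu,4\Sigma/N)$. We consider sequences of models and drop the sequence index.

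**Assumption 1** (**A1**, Kolmogorov asymptotics). *$p/n\to c\in(0,1)$.*

**Assumption 2** (**A2**, separation). *$\mu^\top\Sigma^{-1}\mu\to\Delta^2\in(0,\infty)$.*

Both assumptions hold throughout, with $c$ and $\Delta$ fixed. A *task* is any sequence $(\Sigma,\mu)$ that satisfies **A2**. There is no restriction on the eigenvalues. We abbreviate

$$t=\frac{4c}{\Delta^2},\qquad \theta=\frac{4c+\Delta^2}{4+\Delta^2},\qquad \gamma_*=1-\theta=\frac{t(1-c)}{t+c}.\tag{1}$$

A linear classifier with direction $w$, centred between the sample means, has error rate $\Phi(-\Delta\rho(w)/2)+o_P(1)$, where

$$\rho(w)=\cos_\Sigma(w,\Sigma^{-1}\mu)$$

and $\cos_\Sigma$ is the cosine for the inner product $u^\top\Sigma v$. Fisher's direction $S^{-1}\hat\mu$ satisfies the Deev–Raudys formula [13],

$$\rho(S^{-1}\hat\mu)\to\rho_F,\qquad\rho_F^2=\frac{1-c}{1+t}.\tag{2}$$

A *covariance estimator* is any measurable positive definite function $\hat\Sigma$ of the class-centred observations. It may use $\Delta$ and any fixed prior information. We write $A=\hat\Sigma^{-1}$ and define the *efficiency*

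$$\mathcal E=\max\{\rho(A\hat\mu),0\}^2/\rho_F^2 .$$

In the limit, the sample covariance has efficiency $1$ and the true covariance has efficiency $1/(1-c)$.

**Definition 1** (safety). *Let $0<\ell\le1$. An estimator is* $\ell$-safe *if $\mathcal E\ge\ell-o_P(1)$ on every task, and* safe *if it is $1$-safe. It is* weakly safe *if its expected error rate is at most $\Phi(-\Delta\rho_F/2)+o(1)$ on every task.*

**Definition 2** (no shrinkage). *An estimator* does not shrink at $\Sigma$ *if*

$$\min_k\frac{\|\Sigma^{1/2}(A-kS^{-1})\Sigma^{1/2}\|_F}{\|\Sigma^{1/2}A\Sigma^{1/2}\|_F}\to0\quad\text{in probability.}$$

Safe estimators are weakly safe. To measure the gain at a covariance $\Sigma$ we use a *random signal* $\mu\sim\mathcal N(0,\Delta^2\Sigma/p)$. A statement that holds in probability for this signal holds for all but a vanishing fraction of whitened signal directions. An estimator which does not shrink at $\Sigma$ has $\mathcal E\to1$ for the random signal.

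## 3 The implicit risk of shrinkage

Let $T$ be an arbitrary sequence of positive definite matrices. It stands for the covariance structure on which an estimator is meant to do well.

**Theorem 1** (least favourable perturbation). *For every $T$ and $\Delta$ there is a distribution of pairs $(\Sigma,\mu)$ with the following properties. **A2** holds in probability. The matrix $T^{-1/2}\Sigma T^{-1/2}$ has $p-1$ eigenvalues equal to $1$, and the last one tends to $\gamma_*$. Every direction $w\neq0$ computed from $(S,\hat\mu)$, possibly with randomization, satisfies*

$$\rho(w)=\rho_F\cos_\Sigma(w,S^{-1}\hat\mu)+o_P(1).$$

The distribution is a prior of the type introduced by Kiefer and Schwartz [10]. On these tasks the loss of a classifier is determined by its angle to Fisher's rule, even if $T$ is known.

**Theorem 2** (limit behaviour of safe estimators). *For every $T$ and $\Delta$, a weakly safe estimator does not shrink at the random covariance of Theorem 1.*

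Orthogonal complement shrinkage [2] was designed so that a single eigendirection cannot switch the regularization off. By Theorem 2, every safe estimator can be switched off by a rank-one change of the covariance. This change lowers the variance in one direction by a constant factor.

## 4 Safe shrinkage for arbitrary covariance structures

An estimator could still gain at $T$ itself if it recognized the dangerous perturbations. However, eigenvalues of $T^{-1/2}\Sigma T^{-1/2}$ in $(1-\sqrt c,1+\sqrt c)$ produce no sample outliers [14], and subcritical spikes cannot be detected reliably [15]. We show that such hidden eigendirections are the only obstruction.

**The variational problem** Let $F$ be the Marčenko–Pastur law with ratio $c$, supported on $[l_-,l_+]$ with $l_\pm=(1\pm\sqrt c)^2$. For $x\in(-1,1)$ define

$$\gamma_x=1+\sqrt c\,x,\qquad w_x(l)=\frac{c}{\gamma_x-1+c-(1-1/\gamma_x)\,l},\qquad a_x(f)=\int f\,w_x\,dF .\tag{3}$$

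The probability density $w_x$ describes how a hidden direction with variance $\gamma_x$ spreads over the sample spectrum. For $0\le f\in L^2(F)$ and a finitely supported probability measure $\nu$ on $(-1,1)$, put

$$e(f,\nu)=\frac1{\rho_F^2}\cdot\frac{\big(\int\gamma_xa_x(f)\,d\nu\big)^2}{\int\big[\gamma_xa_x(f^2)+\gamma_x(\gamma_x-1)a_x(f)^2\big]d\nu+t\,a_0(f^2)},\tag{4}$$

with $e(0,\nu)=0$. Call $f$ *$\ell$-feasible* if $e(f,\nu)\ge\ell$ for all such $\nu$, and let

$$G(\ell)=\sup\{e(f,\delta_0):\ f\text{ is }\ell\text{-feasible}\}.\tag{5}$$

The function $f(l)=1/l$ has $e\equiv1$, so $G(\ell)\geq 1$.

**Theorem 3** (exact trade-off). *Let $T$ be arbitrary and $0<\ell\le1$.*

*(a) Every $\ell$-safe estimator has $\mathcal E\le G(\ell)+o_P(1)$ at $\Sigma=T$ with a random signal.*

*(b) There is an $\ell$-safe estimator with $\mathcal E\to G(\ell)$ in probability on every task with $\Sigma=T$.*

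The best safe error rate is therefore $\Phi(-\Delta\rho_F\sqrt{G(1)}/2)$, and it is the same for every covariance structure.

**Theorem 4** (threshold).

*(a) If $\Delta^2\le4\sqrt c$, then $G(1)=1$. If $\Delta^2<4\sqrt c$, then a weakly safe estimator does not shrink at any $T$.*

*(b) If $\Delta^2>4\sqrt c$, then $\kappa=(1+\sqrt c)/(1+\Delta^2/4)<1$ and*

$$1<\frac1{1-c+c\kappa^2}\le G(1)<\frac1{1-c}.$$

The threshold is the point at which $\gamma_*$ leaves the hidden interval: $\gamma_*<1-\sqrt c$ if and only if $\Delta^2>4\sqrt c$.

**Comparison with cross-validation** Validation of the classifier is not subject to these limits. Hold out $\lceil\sqrt n\rceil$ points per class and choose between $T^{-1}\hat\mu$ and $S^{-1}\hat\mu$ by their validation errors. The chosen rule is within $o_P(1)$ of the better one. It is thus never worse than Fisher's rule in the limit, and it has efficiency $1/(1-c)$ at $T$. By Theorem 4, no covariance estimator has both properties, for any $\Delta$.

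## 5 Automatic safe shrinkage

The estimator in Theorem 3(b) is tailored to $T$. We now give one which needs no target. Let $l_1,\dots,l_p$ be the eigenvalues of $S$ and put $\psi_i(z)=l_i/(l_i-z)$.

1. Find the $p$ real roots of
$$p^{-1}\textstyle\sum_i\psi_i(z)=1/\theta.\tag{6}$$
2. Select the root with the smallest half-range $r=\frac12(\max_i\psi_i-\min_i\psi_i)$. Put $m=\frac12(\max_i\psi_i+\min_i\psi_i)$ and $g=\min\{1,\,t/(\theta r)\}$.
3. Keep the sample eigenvectors and replace the eigenvalues by
$$\hat l_i=l_i\Big/\Big[1+\frac gr\Big(m-\frac{\psi_i}{1+t}\Big)\Big].\tag{7}$$

Since $\max_i\psi_i>0$, we have $m-\psi_i/(1+t)>-r$, so every $\hat l_i$ is positive. In $t$ and $\theta$ we use $p/n$ for $c$. We may also replace $\Delta^2$ by any consistent positive estimate, for example $\max\{1/n,\ (1-p/n)\hat\mu^\top S^{-1}\hat\mu-4p/n\}$.

The roots of (6) are the eigenvalues of $S^{1/2}(I-\theta vv^\top)S^{1/2}$ for a unit vector $v$ spread evenly over the sample eigendirections. The procedure thus looks at the places where the perturbation of Theorem 1 would put an eigenvalue. It shrinks only if one of these places is clearly empty.

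**Theorem 5** (safety with a certified gain). *On every task, the estimator (7) satisfies*

$$\mathcal E\ge1+g^2-o_P(1).$$

*With probability tending to one, $g$ exceeds a positive constant in each of the following cases:*

*(i) $\Sigma-I$ is positive semidefinite of rank $o(p)$, and $\Delta^2>4\sqrt c$.*

*(ii) $\lambda_{\min}(\Sigma)\,p^{-1}\mathrm{tr}\,\Sigma^{-1}\ge h>0$, and $4c+\Delta^2>4(1+\sqrt c)^2/h$.*

The bound holds for every signal direction, and $g$ is computed from the data. Neither case limits the growth of the largest eigenvalues. Case (i) shows that (7) attains the threshold in the presence of strong eigendirections. Case (ii) includes the factor model B of [2] for sufficiently large $\Delta$.

## 6 Numerical illustration

Table 1 evaluates the limit formulas; it contains no simulations. Full shrinkage means $\hat\Sigma=T$. On the tasks of Theorem 1 it has $\rho^2\to\gamma_*^2/(\gamma_*^2+t)$.

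Table 1: Limiting error rates for $c=1/2$. The threshold is $\Delta^2\approx2.83$.

| | $\Delta^2=2$ | $\Delta^2=8$ | $\Delta^2=16$ |
|---|---|---|---|
| sample covariance, any task | 36.2% | 18.6% | 9.1% |
| full shrinkage, $\Sigma=T$ | 30.9% | 10.3% | 3.0% |
| full shrinkage, tasks of Theorem 1 | 41.2% | 32.7% | 29.3% |
| best safe estimator, $\Sigma=T$ | 36.2% | ≤ 13.6% | ≤ 3.8% |

## 7 Discussion

For weakly separated classes, any gain of shrinkage on typical signals is paid for on another task, and no refinement of the estimator avoids this. For better separated classes a safe gain exists. Theorem 3 gives its exact size, and the estimator (7) obtains a part of it without a target or cross-validation.

The results are asymptotic and concern two Gaussian classes with $p<n$. Above the threshold, $G(1)$ is determined by (5), but we have only bounds in closed form. We do not claim that (7) attains $G(1)$, and we have not tested it on real data.

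---

# Supplemental Material: Proofs

## S.1 Conventions and standard facts

We write $\tau(Q)=p^{-1}\mathrm{tr}\,Q$ and $\tilde S=\Sigma^{-1/2}S\Sigma^{-1/2}=ZZ^\top/n$, where $Z$ is a $p\times n$ standard Gaussian matrix. $K$ denotes constants independent of $n$. We use three reductions.

- Given $S$, the law of the class-centred observations does not depend on $(\Sigma,\mu)$. So $A$ is a function of $S$ and an independent seed. Conditioning on $S$ includes the seed.
- A limit statement that holds on every task also holds under any prior for which **A2** holds in probability. To see this, apply it to a nearly worst pair among those whose separation is within a slowly vanishing distance of $\Delta$.
- Multiplying the data by $T^{-1/2}$ maps tasks to tasks and estimators to estimators, and it preserves $\rho$. So we take $T=I$ in Theorems 1–4.

We also use the following known facts.

**(F1)** The spectral distribution of $\tilde S$ tends to $F$, and its extreme eigenvalues tend to $l_\pm$ [16]. Every fixed moment of $\|\tilde S\|$ and $\|\tilde S^{-1}\|$ is bounded for large $n$ [17].

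**(F2)** Suppose that a fixed number of eigenvalues of $\Sigma$ differ from $1$ and that their limits lie in $(1-\sqrt c,1+\sqrt c)$. Then the extreme eigenvalues of $S$ tend to $l_\pm$ [14].

**(F3)** Let $v\sim\mathcal N(0,V/p)$ and $v'\sim\mathcal N(0,V'/p)$ be independent, with $\|V\|,\|V'\|,\tau(QQ^*)\le K$. Then $v^\top Qv-\tau(QV)$ and $v^\top Qv'$ have mean zero and variance $O(1/p)$.

**(F4)** Every Gaussian vector $Y$ with $\mathbb E\|Y\|^2>0$ satisfies $P(\|Y\|^2\le\varepsilon\,\mathbb E\|Y\|^2)\le K\sqrt\varepsilon$, with a universal $K$ [18].

**(F5)** With $l=1+c+2\sqrt c\cos\vartheta$, we have $dF=2\sin^2\vartheta\,d\vartheta/(\pi l)$ on $[0,\pi]$, and

$$w_x=\frac{1+\sqrt c\,x}{1-2x\cos\vartheta+x^2}=\sum_{k\ge0}P_k(l)\,x^k .$$

Here $P_k=U_k(\cos\vartheta)+\sqrt c\,U_{k-1}(\cos\vartheta)$, with Chebyshev polynomials $U_k$, are the orthonormal polynomials of $F$. Hence $|P_k|\le2(k+1)$ on $[l_-,l_+]$, $a_x(P_k)=x^k$, and $a_x(w_{x'})=1/(1-xx')$.

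The function $f_F(l)=(1-c)/l$ equals $w_{-\sqrt c}$. It satisfies

$$a_x(f_F)=\frac1{\gamma_x},\qquad a_x(f_F^2)=\frac1{\gamma_x^2}+\frac{c}{\gamma_x(1-c)}.\tag{8}$$

For the second formula, multiply $(\gamma_x-1+c)w_x=c+(1-1/\gamma_x)\,l\,w_x$ by $f_F^2$ and integrate.

## S.2 Proof of Theorem 1

For $\xi\in\mathbb R^p$ let $u=\|\xi\|^2/(1+\|\xi\|^2)$ and $s=\Delta/\sqrt\theta$. Put

$$\Sigma=(I+\xi\xi^\top)^{-1}=I-(1-u)\xi\xi^\top,\qquad\mu=s\Sigma\xi=s(1-u)\xi .$$

The non-unit eigenvalue of $\Sigma$ is $1-u$, and $\mu^\top\Sigma^{-1}\mu=s^2u$. Give $\xi$ the density proportional to $(1-u)^{(n+1)/2}e^{Ns^2u/8}$. Then $u$ has density proportional to

$$u^{p/2-1}(1-u)^{(n-p-1)/2}e^{Ns^2u/8}.$$

By Laplace's method, $u$ tends to the maximizer of the strictly concave function $c\log u+(1-c)\log(1-u)+s^2u/4$. This maximizer is $\theta$, which proves the first two claims.

Let $W=nS+\frac N4\hat\mu\hat\mu^\top$. As a function of $\xi$, the likelihood of $(S,\hat\mu)$ is proportional to

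$$(1-u)^{-(n+1)/2}\exp\big(-\tfrac12\xi^\top W\xi+\tfrac{Ns}4\hat\mu^\top\xi-\tfrac N8s^2u\big).$$

The posterior of $\xi$ is therefore $\mathcal N(\frac{Ns}4W^{-1}\hat\mu,\ W^{-1})$. Its mean is a multiple of $w_F=S^{-1}\hat\mu$ by the Sherman–Morrison formula, and $\|W^{-1}\|=O_P(1/n)$ by (F1).

Normalize $w$ and $w_F$ to Euclidean length one, and write $w=hw_F+w_\perp$ with $w_\perp^\top w_F=0$. Given the data, $\xi^\top w_\perp$ is centred with variance $O_P(1/n)$. Hence $\mu^\top w_\perp$ and $w_F^\top\Sigma w_\perp$ are $o_P(1)$. The spectrum of $\Sigma$ is bounded away from $0$ and $\infty$ with probability tending to one. With $\|w\|_\Sigma^2=w^\top\Sigma w$, it follows that

$$\rho(w)=\rho(w_F)\frac{h\|w_F\|_\Sigma}{\|w\|_\Sigma}+o_P(1),\qquad\cos_\Sigma(w,w_F)=\frac{h\|w_F\|_\Sigma}{\|w\|_\Sigma}+o_P(1).$$

Equation (2) completes the proof. ∎

## S.3 Proof of Theorem 2

Theorem 1 gives $\rho(A\hat\mu)\le\rho_F+o_P(1)$. Weak safety then forces $\cos_\Sigma(A\hat\mu,S^{-1}\hat\mu)\to1$ in probability.

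Condition on $(\xi,S)$. Put $B=\Sigma^{1/2}A\Sigma^{1/2}$ and $y=\Sigma^{-1/2}\hat\mu=y_0+\zeta$, where $\zeta\sim\mathcal N(0,4I/N)$. Rescale $B$ so that $\|By_0\|^2+\frac4N\mathrm{tr}B^2=1$. Convergence of the cosine means that $\|By-k\tilde S^{-1}y\|=o_P(1)$ for some $k=O_P(1)$.

Take the inner product with $\zeta$. By (F3),

$$\zeta^\top By=\tfrac4N\mathrm{tr}B+o_P(1),\qquad\zeta^\top\tilde S^{-1}y=\tfrac4N\mathrm{tr}\,\tilde S^{-1}+o_P(1).$$

Thus $k=\bar k+o_P(1)$, where $\bar k=\mathrm{tr}B/\mathrm{tr}\,\tilde S^{-1}$ does not depend on $\zeta$. Applying (F4) to $(B-\bar k\tilde S^{-1})y$ gives

$$\|(B-\bar k\tilde S^{-1})y_0\|^2+\tau\big((B-\bar k\tilde S^{-1})^2\big)=o_P(1).$$

By the normalization of $B$, $\bar k$ stays away from zero. The ratio in Definition 2 therefore tends to zero. ∎

## S.4 Proof of Theorem 3(a)

We draw the data first and choose the task afterwards, an idea known as planting [19].

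Fix $\nu=\sum_{j\le J}\nu_j\delta_{x_j}$ and write $\gamma_j,w_j$ for $\gamma_{x_j},w_{x_j}$. Choose a compact neighbourhood $\mathcal I\subset(0,\infty)$ of $[l_-,l_+]$ on which all $w_j$ are positive and finite. Let $\mathcal G$ be the event that the spectrum of $S$ lies in $\mathcal I$.

Under the law $P^*$, draw $S$ with population covariance $I$. On $\mathcal G$, draw $v_j\sim\mathcal N(0,w_j(S)/(cn))$ independently, and define

$$\Sigma_v^{-1}=I-\sum_j(1-1/\gamma_j)v_jv_j^\top,\qquad\mu_v=\Delta\sum_j\sqrt{\nu_j\gamma_j}\,v_j .\tag{9}$$

By (F3), the Gram matrix of the $v_j$ tends to the identity. Let $\mathcal B$ be the set of $v$ for which it is within $\varepsilon_n$ of the identity, where $\varepsilon_n\to0$ so slowly that $P^*(\mathcal G\cap\mathcal B)\to1$. Uniformly on $\mathcal B$, the pair (9) satisfies **A2** and

$$\Big\|\Sigma_v-I-\sum_j(\gamma_j-1)v_jv_j^\top\Big\|\to0 .\tag{10}$$

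**Lemma 1** (planting). *There is a prior on $\mathcal B$ such that $P^*$ is mutually contiguous with the law $Q$ under which $v$ follows the prior and $S$ has population covariance $\Sigma_v$.*

*Proof.* By (3), the conditional density of $v$ given $S$ under $P^*$ is a function of $v$ alone, multiplied by

$$\prod_j\det w_j(S)^{-1/2}\cdot\exp\Big(\frac n2\sum_j(1-1/\gamma_j)v_j^\top Sv_j\Big).$$

Up to another function of $v$, the exponential is the ratio of the Wishart densities $p_{\Sigma_v}(S)/p_I(S)$. Choose a smooth, compactly supported $h$ equal to $-\frac12\sum_j\log w_j$ on $\mathcal I$, and put $L=\exp(\mathrm{tr}\,h(S)-\mathbb E_I\,\mathrm{tr}\,h(S))$. On $\mathcal G\cap\mathcal B$ we then have

$$dP^*=L(S)\,p_{\Sigma_v}(S)\,dS\,\pi(dv)$$

for a finite measure $\pi$ on $\mathcal B$. Take the prior $\pi/m_n$, where $m_n=\pi(\mathcal B)$. Then $dP^*/dQ=m_nL$ on $\mathcal G\cap\mathcal B$. This event has probability tending to one under $P^*$, and also under $Q$ by (F2).

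The Gaussian Poincaré inequality gives $\mathrm{Var}_I(\mathrm{tr}\,h(S))\le\frac4n\mathbb E\,\mathrm{tr}(Sh'(S)^2)\le K$. Passing from $I$ to $\Sigma_v$ with the same $Z$ changes $S$ by rank at most $2J$. By interlacing, it changes $\mathrm{tr}\,h(S)$ by at most $2J\int|h'|$. So $\log L$ is tight under both laws. The inequalities

$$m_n\mathbb E_Q[L\,1_{\mathcal G}]\le1,\qquad m_n^{-1}\mathbb E^*[L^{-1}1_{\mathcal G\cap\mathcal B}]\le1$$

now show that $\log m_n$ is bounded. The log-likelihood ratio is thus tight under both laws. ∎

Under both laws we generate $\hat\mu$ from the pair (9) with independent noise. This preserves contiguity.

Rescale $A$ so that $\tau(A^2)=1$. With sample eigenvectors $u_i$, let $\sigma_n=p^{-1}\sum_i(u_i^\top Au_i)\delta_{l_i}$. Its law under $P^*$ does not depend on $\nu$. By Cauchy–Schwarz, $\int\phi\,d\sigma_n\le\tau(\phi(S)^2)^{1/2}$. So every subsequence has a further subsequence along which $\sigma_n$ converges in law to $f\,dF$, for a random $f\ge0$ with $\int f^2dF\le1$.

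**Lemma 2.** *Under $P^*$, every joint limit in law $(f\,dF,\mathcal E_\infty)$ of $(\sigma_n,\mathcal E)$ satisfies $\mathcal E_\infty\le e(f,\nu)$ almost surely.*

*Proof.* The noise in $\hat\mu$ is $\Delta\sqrt t\,\Sigma_v^{1/2}v_0$, with an independent $v_0\sim\mathcal N(0,I/(cN))$. The vector $(\Sigma_v^{1/2}-I)v_0$ is a combination of $v_1,\dots,v_J$ with coefficients $o_P(1)$, and $\|Av_j\|=O_P(1)$. We may therefore replace $\hat\mu/\Delta$ by

$$y=\sum_j\sqrt{\nu_j\gamma_j}\,v_j+\sqrt t\,v_0 .$$

Given $S$, this vector is centred Gaussian with covariance $(W_\nu(S)+o(1))/p$, where $W_\nu=t+\sum_j\nu_j\gamma_jw_j$.

Pass to a subsequence on which $\|Ay\|^2$ also converges jointly, to a limit $R$. By (F3), $v_j^\top Ay\to\sqrt{\nu_j\gamma_j}\,a_{x_j}(f)$. With (10) this gives

$$\frac{\mu_v^\top Ay}\Delta\to\int\gamma_xa_x(f)\,d\nu,\qquad y^\top A\Sigma_vAy\to R+\int\gamma_x(\gamma_x-1)a_x(f)^2d\nu .$$

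The second limit is at least $(1-\sqrt c)R$, and $R>0$ almost surely by (F4). So $f=0$ gives $\mathcal E_\infty=0$.

For every polynomial $\phi$, (F3) gives

$$\|Ay\|^2\ge2y^\top A\phi(S)y-\|\phi(S)y\|^2\to\int(2f\phi-\phi^2)W_\nu\,dF .$$

Taking the supremum over polynomials with rational coefficients yields

$$R\ge\int f^2W_\nu\,dF=\int\gamma_xa_x(f^2)\,d\nu+t\,a_0(f^2).\tag{11}$$

Comparison with (4) proves the lemma. ∎

Now let the estimator be $\ell$-safe. Then $\mathcal E\ge\ell-o_P(1)$ under $Q$, and by Lemma 1 also under $P^*$. Lemma 2 gives $e(f,\nu)\ge\ell$ almost surely. Apply this to all $\nu$ with rational atoms and weights. By continuity, $f$ is almost surely $\ell$-feasible.

For $\nu=\delta_0$, the law $P^*$ describes $\Sigma=I$ with a random signal, up to a factor $1+o(1)$ in $\mu$ which does not affect Lemma 2. There the lemma gives $\mathcal E_\infty\le e(f,\delta_0)\le G(\ell)$. The initial subsequence was arbitrary, so (a) follows. ∎

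## S.5 Proof of Theorem 3(b)

We need resolvent identities of the usual deterministic-equivalent type [16], in a form that is uniform in $\Sigma$. Put

$$\Psi_z=S(S-z)^{-1},\qquad M_z=\Sigma^{1/2}(S-z)^{-1}\Sigma^{1/2}=(\tilde S-z\Sigma^{-1})^{-1},\qquad b_z=1-n^{-1}\mathrm{tr}\,\Psi_z .$$

Since $M_z=\Sigma^{1/2}S^{-1/2}\Psi_zS^{-1/2}\Sigma^{1/2}$, we have

$$\|M_z\|\le\|\tilde S^{-1}\|\,\|\Psi_z\|,\qquad\|M_z-M_{z'}\|\le\|\tilde S^{-1}\|\,\|\Psi_z-\Psi_{z'}\|.\tag{12}$$

**Lemma 3.** *Fix $\eta>0$. Let $\Sigma$ be arbitrary, and let $z,z'$ be deterministic sequences in $\{z:|\mathrm{Im}\,z|\ge\eta|z|\}$, a set which contains $0$. Then the matrices*

$$b_zM_z-M_z\tilde S\qquad\text{and}\qquad b_zb_{z'}M_zM_{z'}-M_z\tilde SM_{z'}$$

*have expectations of norm $o(1)$. Their normalized traces, and their quadratic forms in bounded deterministic vectors, are $o_P(1)$.*

*Proof.* We have $\|\Psi_z\|\le1/\eta$ and $dM_z=-M_z(d\tilde S)M_z$. By (12), (F1) and the Poincaré inequality, normalized traces and bounded bilinear forms of products of $M_z$, $M_{z'}$ and $\tilde S$ have variance $O(1/n)$.

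Let $q=n^{-1}\mathrm{tr}M_z$. Gaussian integration by parts in the left factor of $\tilde S=ZZ^\top/n$ gives, in operator norm,

$$\mathbb E[(1+q)M_z\tilde S]=\mathbb E[M_z]+O(1/n),\qquad\mathbb E[(1+q)M_z\tilde SM_{z'}]=\mathbb E[b_{z'}M_zM_{z'}]+O(1/n).$$

The remainders are the expectations of $-M_z^2\tilde S/n$ and $-(M_z^2\tilde SM_{z'}+M_zM_{z'}\tilde SM_{z'})/n$.

The trace of the first identity gives $(1+q)b_z=1+o_P(1)$. The scalars $q,b_z,b_{z'}$ concentrate, so they can be moved in and out of the expectations at a cost $o(1)$. Multiplying both identities by $\mathbb Eb_z$ proves the lemma. ∎

**Lemma 4.** *Let $f$ be $\ell$-feasible. Then (4) is defined, and at least $\ell$, for all probability measures $\nu$ on $[-1,1]$. There are polynomials $\phi_k$, positive on $[l_-,l_+]$, with $e(\phi_k,\nu)\to e(f,\nu)$ uniformly in $\nu$.*

*Proof.* By (F5), $w_x\le\bar w:=2/\sin^2\vartheta$. The function $\bar w$ is $F$-integrable, and $\bar w\le K(w_1+w_{-1})$. Feasibility for $\nu=\delta_x$ gives $a_x(f^2)\le Ka_x(f)^2$. For every $D>0$,

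$$a_x(f)\le D\int f\,dF+a_x(f^2)^{1/2}\Big(\int_{\bar w>D}\bar w\,dF\Big)^{1/2}.$$

Taking $D$ large shows that $\sup_xa_x(f^2)<\infty$. By Fatou's lemma, $f\in L^2(\bar w\,dF)$.

Dominated convergence now makes $a_x(f)$ and $a_x(f^2)$ continuous on $[-1,1]$. The denominator in (4) is at least $t\,a_0(f^2)>0$, so the first claim follows. For the second, approximate $f$ by positive polynomials in $L^2(\bar w\,dF)$. ∎

**The estimator** Fix a polynomial $\phi$ which is positive on $[l_-,l_+]$. Let $\mathcal T$ be the event that the spectrum of $S$ lies within $\varepsilon_n$ of $[l_-,l_+]$ and that $|\tau(S)-1|+|\tau(S^2)-1-c|\le\varepsilon_n$. Let $\varepsilon_n\to0$ so slowly that $P(\mathcal T)\to1$ for $\Sigma=I$. Put $A=\phi(S)$ on $\mathcal T$ and $A=S^{-1}$ otherwise.

If $P(\mathcal T)\to0$ on a task, then $\mathcal E\to1$. It remains to consider subsequences on which $P(\mathcal T)$ is bounded below. There $\Sigma$ and $\Sigma^{-1}$ are bounded, by (F1). Moreover,

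$$\tau(S)=\tau(\Sigma)+o_P(1),\qquad\tau(S^2)=\tau(\Sigma^2)+c\,\tau(\Sigma)^2+o_P(1).$$

Hence $X=(\Sigma-I)/\sqrt c$ satisfies $\tau(X^2)\to0$, and the spectral distribution of $S$ tends to $F$.

For small non-real $\omega$ put $z=(1+\sqrt c\,\omega)(1+\sqrt c/\omega)$. Then

$$w_\omega(l)=\frac{\sqrt c\,(1+\sqrt c\,\omega)}{\omega(z-l)},$$

and $\int w_\omega\,dF=1$ gives $b_z\to1+\sqrt c\,\omega$. The first identity of Lemma 3 becomes $\mathbb E[(S-z)^{-1}]\,((1+\sqrt c\,\omega)\Sigma-z)=I+o(1)$, that is,

$$\mathbb E\,w_\omega(S)=(I-\omega X)^{-1}+o(1).$$

Apply Cauchy's formula on a small circle, on the event $\|S\|\le K$. By dominated convergence,

$$\|\mathbb E\,P_k(S)-X^k\|\to0\quad\text{for each }k.\tag{13}$$

Bounded bilinear forms of $P_k(S)$ have variance $O(1/n)$ by the Poincaré inequality, and $\|P_k(S)\|\le2(k+1)+o(1)$ on $\mathcal T$. So (13) implies $\limsup\|X\|^k\le2(k+1)$ for all $k$, and therefore $\limsup\|X\|\le1$.

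Pass to a subsequence on which the spectral measure of $X$ in the vector $\Sigma^{-1/2}\mu/\Delta$ converges, to a probability measure $\nu$ on $[-1,1]$. By (F5), $a_x(\phi)$ is a polynomial in $x$. By (13),

$$\phi(S)\mu=a_X(\phi)\mu+\zeta+o(1),$$

where $\zeta$ is centred with covariance at most $KI/n$. In particular $\mathbb E\|X\zeta\|^2\le K\tau(X^2)\to0$. Using this, and (13) for $\phi^2$, we obtain

$$\frac{\mu^\top\phi(S)\mu}{\Delta^2}\to\int\gamma_xa_x(\phi)\,d\nu,$$

$$\frac{\mu^\top\phi(S)\Sigma\,\phi(S)\mu}{\Delta^2}\to\int\big[\gamma_xa_x(\phi^2)+\gamma_x(\gamma_x-1)a_x(\phi)^2\big]d\nu .$$

By (F3), the noise in $\hat\mu$ adds $t\,a_0(\phi^2)$ to the second limit, and its cross terms vanish. The efficiency of $\phi(S)$ thus tends to $e(\phi,\nu)$.

We have shown that the estimator is $\min\{1,\inf_\nu e(\phi,\nu)\}$-safe and has limiting efficiency $e(\phi,\delta_0)$ at $\Sigma=I$. By Lemma 4 there are polynomials $\phi_k$ for which the first number is at least $\ell-1/k$ and the second is within $1/k$ of $G(\ell)$.

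The argument applies to every sequence with a limiting separation $\Delta'\in[\Delta/2,2\Delta]$. Only the coefficient of $a_0(\phi^2)$ changes, which alters the limit by a factor between $1$ and $\Delta'^2/\Delta^2$. For each $k$, the resulting bounds are therefore uniform over all pairs with separation in this interval. Letting $k=k(n)\to\infty$ sufficiently slowly proves (b). ∎

## S.6 Proof of Theorem 4

**Part (a)** If $\Delta^2\le4\sqrt c$, then $\gamma_*=\gamma_x$ for some $x\in[-1,0)$. By (1), $c\gamma_*+t(\gamma_*-1+c)=0$. Inserting this in (3) gives

$$\gamma_*w_x(l)+t=\frac{1+t}{1-c}\,l\,w_x(l).$$

By Cauchy–Schwarz and (8),

$$a_x(f)^2\le a_x(lf^2)\,a_x(1/l)=\frac{a_x(lf^2)}{\gamma_*(1-c)}.$$

So the denominator in (4) for $\nu=\delta_x$ satisfies

$$\frac{1+t}{1-c}a_x(lf^2)+\gamma_*(\gamma_*-1)a_x(f)^2\ge\gamma_*(t+\gamma_*)\,a_x(f)^2 .$$

Since $\gamma_*/(t+\gamma_*)=\rho_F^2$, we conclude that

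$$e(f,\delta_x)\le1,\quad\text{with equality only if }f\text{ is a positive multiple of }1/l.\tag{14}$$

By Lemma 4, the constraint for $\delta_x$ is available also when $x=-1$. Hence only multiples of $1/l$ are $1$-feasible, and $G(1)=1$.

Now let $\Delta^2<4\sqrt c$, so that $x>-1$, and let the estimator be weakly safe. Use the construction of S.4 with $\nu=\delta_x$. Lemma 2 and (14) give $\mathcal E\le1+o_P(1)$ under $P^*$, and hence under $Q$. Weak safety forces $\mathcal E\to1$ under $Q$, and hence under $P^*$.

In every limit we thus have $f=k/l$ with $k>0$, and (11) is an equality. Put $k_n=(1-c)\tau(A)$, which tends to $k$. Expanding the square and using (F3) gives $\|(A-k_nS^{-1})y\|^2\to0$. By (F4), $\tau((A-k_nS^{-1})^2)\to0$. Under $P^*$ the matrix $S$ has population covariance $I$, so the estimator does not shrink at $T$.

**Part (b)** Let $s=1-\kappa$ and $f=\kappa f_F+s$. Write $\int\gamma_x\,d\nu=1-u$, and let $V$ be the variance of $\gamma_x$ under $\nu$. Then $|u|\le\sqrt c$ and $V\le c-u^2$. Put $H=(t+c)/(1-c)$, so that

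$$1+H=\rho_F^{-2},\qquad H\theta=\frac{c(1+t)}{1-c},\qquad H(1-\theta)=t .$$

By (8),

$$e(f,\nu)=\frac{(1+H)(1-su)^2}{(1-su)^2+s^2V+H\theta\kappa^2+H(1-\theta)} .$$

This is at least $1$ if and only if $s(V/H+\theta-u^2)\le2(\theta-u)$. Since $H\ge c/(1-c)$ and $\theta\le1$,

$$V/H+\theta-u^2\le2-c-u^2/c\le2(1-u).$$

It therefore suffices that $s(1-u)\le\theta-u$, that is, $\kappa(1-u)\ge\gamma_*$. This holds because $\kappa=\gamma_*/(1-\sqrt c)$. So $f$ is $1$-feasible, and $e(f,\delta_0)=1/(1-c+c\kappa^2)$.

For the upper bound, note that $e(f,\delta_0)=a_0(f)^2/((1-c)a_0(f^2))$ for every $f\neq0$. If $G(1)=1/(1-c)$, then feasible functions would converge in $L^2(F)$ to the constant $1$, which would itself be feasible. Take $\nu$ on $\{-1,1\}$ with $\int\gamma_x\,d\nu=1-c$. Then $\int\gamma_x^2\,d\nu=1-c$, and

$$e(1,\nu)=\frac{(1+t)(1-c)}{1-c+t}<1 .$$

This contradicts Lemma 4. ∎

## S.7 Proof of Theorem 5

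Put $y_0=\Sigma^{-1/2}\mu/\Delta$, $y=\Sigma^{-1/2}\hat\mu/\Delta$ and $\langle Q\rangle=y_0^\top Qy_0+t\,\tau(Q)$. For fixed $D>1$, let $\mathcal Z$ be the random set of real $z$ with $\|\Psi_z\|\le D$ and $\tau(\Psi_z)\ge1+1/D$.

**Step 1: identities at a random point** Uniformly over $z,z'\in\mathcal Z\cup\{0\}$, the following hold up to $o_P(1)$:

$$y_0^\top M_zy=y_0^\top M_zy_0,\qquad b_z\tau(M_z)=\tau(\Psi_z),\qquad b_zb_{z'}\,y^\top M_zM_{z'}y=\langle M_z\tilde SM_{z'}\rangle .\tag{15}$$

At the deterministic points of Lemma 3, this follows from that lemma and (F3). We reduce to finitely many such points.

If $z\in\mathcal Z$, then at least $p/(2D^2)$ of the $\psi_i$ exceed $1+1/(2D)$. The corresponding eigenvalues are consecutive and lie in $(z,(2D+1)z)$. One of their indices is a multiple of $\lfloor p/(2D^2)\rfloor$. By (F1), with probability tending to one, every ordered eigenvalue of $S$ is within a constant factor of the corresponding eigenvalue of $\Sigma$. So $\mathcal Z$ lies in a bounded number of deterministic intervals of bounded logarithmic length.

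For each small $\eta$ there is thus a deterministic set of boundedly many points $z^*$ with argument $\eta$, such that every $z\in\mathcal Z$ has $|z^*/z-1|\le2\eta$ for one of them. Then $\|\Psi_{z^*}-\Psi_z\|\le K\eta$. By (12), letting $n\to\infty$ and then $\eta\to0$ proves (15).

**Step 2: range of $r$** With probability tending to one, the condition number of $S$ is at least $1+c/2$. Indeed, by (F1) only sequences $\Sigma$ with bounded condition number need to be considered, and for those $\tau(S^2)/\tau(S)^2\ge1+c-o_P(1)$. All $\psi_i$ are within $2r$ of $1/\theta>1$, and $l_i=z\psi_i/(\psi_i-1)$. Hence $r$ is bounded away from zero.

Fix a large $r_1$. If $r>r_1$, then $g=O(1/r_1)$ and $\|S^{1/2}AS^{1/2}-I\|=O(1/r_1)$, so $\mathcal E=1+O(1/r_1)+o_P(1)$. It is therefore enough to prove the bound on the event $r\le r_1$ and then let $r_1\to\infty$. On this event the selected root lies in $\mathcal Z$ for a fixed $D$, and $\epsilon=g/r$ and $m$ are bounded.

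**Step 3: the gain** Equation (6) gives $b_z\to1-c/\theta=\rho_F^2$, while $b_0\to1-c$. Put $B=(1-c)\Sigma^{1/2}A\Sigma^{1/2}$. By (7), up to $o_P(1)$ in norm,

$$B=(1+\epsilon m)\,b_0M_0-\epsilon\,b_zM_z .$$

Lemma 3 at $z=0$ gives $b_0\,y_0^\top M_0y_0\to1$ and $\rho_F^2\langle M_0\rangle\to1$. With $d=\rho_F^2\,y_0^\top M_zy_0$, equation (15) yields

$$y_0^\top By=1+\epsilon m-\epsilon d+o_P(1),\qquad\rho_F^2\langle M_z\rangle=d+t/\theta+o_P(1).$$

It also yields $y^\top B^2y=\langle C\tilde SC\rangle+o_P(1)$, where $C=(1+\epsilon m)M_0-\epsilon M_z$. Since $\epsilon\|\Psi_z-m\|=g$,

$$C\tilde SC=\Sigma^{1/2}S^{-1}\big(I-\epsilon(\Psi_z-m)\big)^2\Sigma^{1/2}\preceq(1+g^2+2\epsilon m)M_0-2\epsilon M_z .$$

We now use $\max\{\alpha,0\}^2/\beta\ge2\alpha-\beta$ for $\beta>0$. Up to $o_P(1)$,

$$\mathcal E\ge2(1+\epsilon m-\epsilon d)-\big(1+g^2+2\epsilon m-2\epsilon d-2\epsilon t/\theta\big)=1-g^2+2g\,\frac t{\theta r}\ge1+g^2 .$$

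The term $d$, which carries the dependence on the signal direction, cancels. Consistent estimates of $t$ and $\theta$ change only the $o_P(1)$ terms, because (15) is uniform in $z$.

**Step 4: the two cases** It suffices to show that the smallest root of (6) is at most $(1-\delta)\lambda_{\min}(S)$ for some $\delta>0$, since then $r\le1/\delta$.

In case (i), $\lambda_{\min}(S)\ge l_--o_P(1)$ and the spectral distribution of $S$ tends to $F$. By the formula for $b_z$ in S.5, the function $\int l/(l-z)\,dF$ increases from $1$ to $1/\sqrt c$ on $[0,l_-]$. The condition $\Delta^2>4\sqrt c$ means $1/\theta<1/\sqrt c$. So the root converges to a point below $l_-$.

In case (ii), the smallest root satisfies

$$z\,\tau(S^{-1})\le\frac1\theta-1=\frac{4(1-c)}{4c+\Delta^2}.$$

Moreover, $\tau(S^{-1})=(1+o_P(1))\,\tau(\Sigma^{-1})/(1-c)$ and $\lambda_{\min}(S)\ge(l_--o_P(1))\lambda_{\min}(\Sigma)$. Hence

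$$\frac z{\lambda_{\min}(S)}\le\frac{4(1+\sqrt c)^2}{h(4c+\Delta^2)}+o_P(1),$$

and the constant on the right is less than one. ∎
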